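# The Cost of Enforcing Strong Duality with Self-Edges in Structured Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured network can fail to be target observable even though its dual is target controllable. Montanari, Duan, and Motter state that self-edges at all targets rule this out, and they suggest adding self-edges as a repair. We determine how far this remedy goes for generic weights and single-node sensors and targets. The statement is false in general: every target observability problem is equivalent to one whose targets all have self-edges. When every node has a path to a sensor, we show that repairs by added edges and by added sensors have the same minimum size, and we give a tight bound on the extra cost of using only self-edges. Our main result is that, for every fixed $0<\varepsilon\le 1/2$, it is NP-hard to distinguish $n$-node networks repaired by $n^\varepsilon$ self-edges from those that need $n-n^\varepsilon$. This holds for strongly connected, generically diagonalizable networks with one sensor and one target that already has a self-edge. Under the exponential time hypothesis, exhaustive search gives the best tradeoff between running time and approximation ratio, up to a constant factor in the exponent.

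## I. Introduction

In a large network, one often needs to steer or estimate only a few target nodes. The corresponding structural properties are target controllability [1] and target observability [2]. Unlike their full-state counterparts [3], they are not equivalent under transposition. Target observability implies target controllability of the dual system, which is called weak duality. The converse, strong duality, needs further conditions [4], [5].

Self-edges have a special role in this theory. If every node has one, structural observability reduces to the existence of paths to the sensors [3], [6]. Montanari, Duan, and Motter [4, Cor. 1] state a version for targets: strong duality holds as soon as every *target* has a self-edge. The same hypothesis is used in [2], [4] to reduce sensor placement to set cover. In [4, Ex. 1], adding a self-edge is offered alongside adding a driver or dropping a target as a way to enforce strong duality. If the corollary held, a network with $r$ targets, each with a path to a sensor, could always be repaired with $r$ self-edges.

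Later work has concentrated on sensors. Zhang, Fernando, and Darouach gave a generic definition of target observability and a criterion valid for all graphs. They also proved that sensor selection is NP-hard and analyzed greedy algorithms for it [7]. Sharper results are known for generically diagonalizable systems [8] and undirected networks [9]. Minimum repairs of the graph itself are understood for the full state, where edge addition is solvable in polynomial time [10], [11] and has a 2-approximation when edges have costs [12]. To our knowledge, the number of self-edges needed to make given targets observable has not been determined.

In this letter, we first show that self-edges at the targets do not simplify target observability at all (Theorem 2). We then prove two valid replacements for [4, Cor. 1]. One suitably chosen edge per target always suffices (Theorem 3), and self-edges are as effective as sensors up to a tight additive term that counts nodes with one-way edges (Theorem 4). Both assume that every node has a path to a sensor. Our main result is that, under standard complexity assumptions, no polynomial-time algorithm improves by more than a constant factor on the approximation ratio of giving every node a self-edge (Theorem 5). The hard networks have one target and satisfy both alternatives of [4, Assumption 1].

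## II. Preliminaries

Consider the system
$$
\dot{\boldsymbol x}=A\boldsymbol x,\qquad \boldsymbol y=C\boldsymbol x,\qquad \boldsymbol z=F\boldsymbol x, \tag{1}
$$
with state $\boldsymbol x\in\mathbb R^n$, output $\boldsymbol y$, and target vector $\boldsymbol z\in\mathbb R^r$. Let $\mathcal O$ be the observability matrix of $(C,A)$. The triple $(C,A;F)$ is *functionally observable* if the output determines $\boldsymbol z(0)$. This is equivalent to [13]
$$
\operatorname{row}(F)\subseteq\operatorname{row}(\mathcal O). \tag{2}
$$
In particular, (2) fails if some $\boldsymbol x$ satisfies $A\boldsymbol x=0$, $C\boldsymbol x=0$, and $F\boldsymbol x\ne0$. The dual triple $(A^{\mathsf T},C^{\mathsf T};F)$ is *output controllable* if $\operatorname{rank}(F\mathcal O^{\mathsf T})=\operatorname{rank}(F)$.

Our lower bounds start from the *multicolored clique* problem. Its input is an undirected graph $H$ whose $N$ vertices are partitioned into nonempty independent sets $V_1,\dots,V_k$. The question is whether $H$ has a clique of size $k$. We use three standard facts [14, Chs. 13–14]:

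- The problem is NP-hard.
- Unless $\mathrm{FPT}=\mathrm{W}[1]$, it cannot be solved in time $h(k)N^{O(1)}$ for any computable $h$.
- Under the exponential time hypothesis (ETH), it cannot be solved in time $h(k)N^{o(k)}$ for any computable $h$.

## III. Self-Edges and Strong Duality

### A. Structured systems and covers

Each entry of a structured matrix is either a fixed zero or an independent parameter. A *realization* assigns real values to the parameters. The inference graph $\mathcal G$ has the set $\mathcal X$ of state variables as its nodes, and an edge $j\to i$ whenever $A_{ij}$ is a parameter. We write $u\leftrightarrow v$ for a pair of opposite edges, and $S(\mathcal B)\subseteq\mathcal X$ for the set of successors of the nodes in $\mathcal B$.

A node is *damped* if it has a self-edge; no sign is implied. The graph $\mathcal G_{\mathcal L}$ is obtained by giving a self-edge to each node in $\mathcal L$.

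As in [4], each row of $C$ and $F$ has one nonzero entry. These matrices are therefore described by the set $\mathcal M$ of measured nodes and the set $\mathcal T$ of $r$ targets. We call $(\mathcal G,\mathcal M,\mathcal T)$ a *network*.

**Definition 1.** A network is *target observable* if almost every realization is functionally observable. Its dual is *target controllable* if almost every realization of the dual triple is output controllable. The network is *generically diagonalizable* if almost every realization of $A$ is diagonalizable over $\mathbb C$.

**Remark 1.** Refs. [2], [4] ask for one functionally observable realization and treat the property as generic. The two readings differ, and we adopt the generic one, following [7]. The obstruction in Example 1 below holds for every choice of nonzero weights, so it does not depend on this choice.

A node with no path to $\mathcal M$ gives a zero column of $\mathcal O$. If a target is such a node, the network is not target observable, and no self-edge changes this. Otherwise all such nodes can be deleted without affecting (2). Except in Theorem 2, we therefore assume the following.

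**Assumption 1.** Every node has a path to a measured node.

Let $d(\mathcal G,\mathcal M)$ be the generic rank of $\mathcal O$. An *$\mathcal M$-cover* is a family of node-disjoint cycles and paths in which every path ends in $\mathcal M$. Self-edges count as cycles, and a path may consist of one node. A cover need not contain all nodes.

**Theorem 1** ([15], [16])**.** *Under Assumption 1, $d(\mathcal G,\mathcal M)$ is the largest number of nodes in an $\mathcal M$-cover. A largest cover can be found in polynomial time.*

The *weight* of a cover is the number of its undamped nodes. The next lemma collects the consequences of Theorem 1 that we need. The criterion in its first part is due to [7].

**Lemma 1.** *Under Assumption 1:*

1. *The network is target observable if and only if $d(\mathcal G,\mathcal M)=d(\mathcal G,\mathcal M\cup\mathcal T)$. Measuring further nodes preserves target observability.*
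2. *Adding edges that leave measured nodes does not change $d(\mathcal G,\mathcal M)$.*
3. *If $\mathcal B\cap\mathcal M=\emptyset$, then $d(\mathcal G,\mathcal M)\le n-|\mathcal B|+|S(\mathcal B)|$.*
4. *The value $d(\mathcal G,\mathcal M)$ is the number of damped nodes plus the largest weight of an $\mathcal M$-cover that uses no self-edges.*

*Proof.* 1) The space $\operatorname{row}(\mathcal O)$ is the smallest one that contains $\operatorname{row}(C)$ and is invariant under right multiplication by $A$. It can only grow when sensors are added. Measuring $\mathcal T$ leaves it unchanged exactly when (2) holds. Both dimensions take their generic values for almost every realization.

2) Delete from a cover every edge that leaves a measured node. The result is an $\mathcal M$-cover with the same nodes. We call this *cutting at $\mathcal M$*.

3) Each covered node of $\mathcal B$ has its own successor in the cover, so at most $|S(\mathcal B)|$ nodes of $\mathcal B$ are covered.

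4) Removing self-edges from a cover does not change its weight. Every uncovered damped node can be added through its self-edge. ∎

### B. Self-edges at the targets

Under Assumption 1, the dual is target controllable whenever some $\mathcal M$-cover contains all targets; see [17] and [18, Prop. 1]. Self-edges at the targets thus settle the control problem. They do not settle the estimation problem.

**Example 1.** Measure $x_1$ and target $x_3$ in
$$
\dot x_1=\alpha_1x_2+\alpha_2x_3,\qquad \dot x_2=\alpha_3x_1,\qquad \dot x_3=\alpha_4x_3+\alpha_5x_4,\qquad \dot x_4=0 .
$$
The target has a self-edge and an edge to the measured node, so the dual is target controllable. The eigenvalues $\pm\sqrt{\alpha_1\alpha_3}$, $\alpha_4$, and $0$ are generically distinct. Yet, for all nonzero weights,
$$
\boldsymbol x=(0,\,-\alpha_2/\alpha_1,\,1,\,-\alpha_4/\alpha_5)^{\mathsf T}
$$
is an equilibrium with zero output and nonzero target. This contradicts [4, Cor. 1]. The proof of that corollary assumes that a damped node lies in no minimal contraction set. Here $\{x_2,x_3,x_4\}$ is a minimal contraction set, with successors $\{x_1,x_3\}$.

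In fact, every instance can be rewritten with damped targets. Given $\mathcal G$ and $\mathcal T$, form $\mathcal G^*$ by attaching to each target $t$ three new nodes $t^*,z_t,z_t'$ and the edges
$$
t\to t^*\to z_t\to t,\qquad z_t\leftrightarrow z_t',\qquad t^*\to t^*.
$$
Let $\mathcal T^*=\{t^*:t\in\mathcal T\}$.

**Theorem 2 (Reduction to damped targets).** *For every $\mathcal M\subseteq\mathcal X$, the network $(\mathcal G,\mathcal M,\mathcal T)$ is target observable if and only if $(\mathcal G^*,\mathcal M,\mathcal T^*)$ is. The minimum number of sensors for target observability is the same in both problems, even if the new nodes may be measured.*

*Proof.* For a set $\mathcal N$ of nodes of $\mathcal G^*$, obtain $\bar{\mathcal N}\subseteq\mathcal X$ by replacing each new node with the target to which it is attached. A target and its three new nodes lie in one strongly connected component. Hence a node has a path to $\mathcal N$ if and only if it has a path to $\bar{\mathcal N}$. If some target has no such path, neither network is target observable. Otherwise we delete the nodes with no such path, and Theorem 1 applies. We claim that
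$$
d(\mathcal G^*,\mathcal N)\le d(\mathcal G,\bar{\mathcal N})+3r, \tag{3}
$$
with equality if $\mathcal N\subseteq\mathcal X\cup\mathcal T^*$.

Take an $\mathcal N$-cover of $\mathcal G^*$. If it contains a triangle $(t,t^*,z_t)$ with $t\notin\bar{\mathcal N}$, then $z_t'$ is uncovered. Replace that triangle with the self-edge at $t^*$ and the cycle $(z_t,z_t')$, which keeps the number of covered nodes.

Now delete all new nodes. Each remaining triangle $(t,t^*,z_t)$ becomes a one-node path in $\bar{\mathcal N}$. No other cycle contains both old and new nodes. A path that passes from $t$ to $t^*$ must end among the new nodes of $t$, so it becomes a path ending at $t\in\bar{\mathcal N}$. We obtain an $\bar{\mathcal N}$-cover of $\mathcal G$, which proves (3).

For equality, start from an $\bar{\mathcal N}$-cover of $\mathcal G$. Extend each path that ends at a target $t\notin\mathcal N$ to $t^*\in\mathcal N$. Cover the other nodes $t^*$ by their self-edges, and add all cycles $(z_t,z_t')$.

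The first assertion follows from Lemma 1(1) and equality in (3) for $\mathcal N=\mathcal M$ and $\mathcal N=\mathcal M\cup\mathcal T^*$. For the second, suppose that measuring $\mathcal N$ makes $\mathcal T^*$ observable. Then so does measuring $\mathcal N\cup\bar{\mathcal N}$. By (3),
$$
d(\mathcal G^*,\mathcal N\cup\bar{\mathcal N})\le d(\mathcal G,\bar{\mathcal N})+3r=d(\mathcal G^*,\bar{\mathcal N}).
$$
Thus $\bar{\mathcal N}$ alone generically gives the same space $\operatorname{row}(\mathcal O)$. Since $|\bar{\mathcal N}|\le|\mathcal N|$, measuring new nodes saves nothing. ∎

**Remark 2.** In [4, Fig. 2], sensor placement with damped targets is a solved class and the general problem is left open. By Theorem 2, the two are the same problem. The set cover formulation of [2], [4] can underestimate the optimum by the largest possible factor, $r$. To see this, let $\mathcal G$ be a star with edges from $r$ targets to its center. It needs $r$ sensors, since it has no cycles and each path contains at most one target. Hence $\mathcal G^*$ also needs $r$ sensors, although all its targets are damped and have paths to the center.

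### C. Sensors, edges, and self-edges

A *repair* is a modification that makes the network target observable. When the dual is target controllable, a repair enforces strong duality.

**Definition 2.** Let $\sigma$, $\eta$, and $\lambda$ be the least numbers of added sensors, added edges, and added self-edges, respectively, that repair the network.

Damping all nodes gives $d=n$, so $\eta\le\lambda\le n$. The bound of one edge per target is correct if the edges need not be self-edges.

**Theorem 3 (Edges and sensors).** *Under Assumption 1, $\eta=\sigma\le r$. A repair consisting of at most one edge leaving each target can be found in polynomial time.*

*Proof.* Suppose that adding $\eta$ edges gives a target observable network with graph $\mathcal G'$. Let $\mathcal N$ be the set of their tails. By Lemma 1(1),
$$
d(\mathcal G',\mathcal M\cup\mathcal N)=d(\mathcal G',\mathcal M\cup\mathcal N\cup\mathcal T).
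$$
By Lemma 1(2), the same equality holds for $\mathcal G$. Hence $\sigma\le\eta$.

Conversely, suppose that measuring a set $\mathcal N$ of $s$ unmeasured nodes repairs the network. Take a largest $(\mathcal M\cup\mathcal N)$-cover and cut it at $\mathcal M\cup\mathcal N$. By maximality, every node of this set ends a path. Let $P_0$ be one path ending in $\mathcal M$, and let $P_1,\dots,P_s$ be those ending in $\mathcal N$.

Form $\mathcal G'$ by adding, where it is absent, the edge from the last node of $P_i$ to the first node of $P_{i-1}$, for $i=1,\dots,s$. These paths merge into one path ending in $\mathcal M$. All new edges leave $\mathcal N$, so
$$
\begin{aligned}
d(\mathcal G',\mathcal M)&\ge d(\mathcal G,\mathcal M\cup\mathcal N)=d(\mathcal G,\mathcal M\cup\mathcal N\cup\mathcal T)\\
&=d(\mathcal G',\mathcal M\cup\mathcal N\cup\mathcal T)\ge d(\mathcal G',\mathcal M\cup\mathcal T).
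\end{aligned}
$$
Thus the new edges are a repair, and $\eta\le\sigma$. The choice $\mathcal N=\mathcal T\setminus\mathcal M$ gives the remaining claims. ∎

Call an undamped, unmeasured node $u$ *one-way* if it has an edge $u\to v$ to an unmeasured node and the edge $v\to u$ is absent. Let $\omega$ be the number of one-way nodes.

**Theorem 4 (Self-edges and sensors).** *Under Assumption 1:*

1. *If $\omega=0$, damping a set of nodes repairs the network if and only if measuring that set does. Moreover,*
$$
\lambda=\sigma=d(\mathcal G,\mathcal M\cup\mathcal T)-d(\mathcal G,\mathcal M). \tag{4}
$$
2. *In general, $\sigma\le\lambda\le\sigma+\omega$, and a repair with at most $\sigma+\omega$ self-edges can be found in polynomial time.*
3. *For all integers $s\ge1$ and $m\ge0$, some network has $\sigma=s$, $\omega=m$, and $\lambda=s+m$.*

*Proof.* 1) Let $\mathcal Z$ be the set of undamped, unmeasured nodes. We first show that $\omega=0$ implies
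$$
d(\mathcal G,\mathcal M)=n-\max_{\mathcal B\subseteq\mathcal Z}\bigl(|\mathcal B|-|S(\mathcal B)|\bigr). \tag{5}
$$
Lemma 1(3) gives the upper bound. For the lower bound, let $\mathcal G^\circ$ consist of the edges of $\mathcal G$ that leave $\mathcal Z$, their reverses, and a self-edge at each node outside $\mathcal Z$. This graph is symmetric. Since $\omega=0$, each of its edges belongs to $\mathcal G$ or leaves a measured node. Its successor sets $S^\circ$ therefore agree with $S$ on subsets of $\mathcal Z$.

Put $\delta=\max_{\mathcal B\subseteq\mathcal X}(|\mathcal B|-|S^\circ(\mathcal B)|)$. By the deficiency form of Hall's theorem [19], $\mathcal G^\circ$ has $n-\delta$ edges with distinct tails and distinct heads. They form disjoint cycles and paths. By symmetry, a path with $e$ edges can be replaced by $\lceil e/2\rceil$ disjoint two-node cycles. Thus disjoint cycles of $\mathcal G^\circ$ contain at least $n-\delta$ nodes. Cutting them at $\mathcal M$ gives an $\mathcal M$-cover of $\mathcal G$, so $d(\mathcal G,\mathcal M)\ge n-\delta$.

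Let $\mathcal B$ attain $\delta$, and put $\mathcal B'=\mathcal B\setminus S^\circ(\mathcal B)$. No node of $\mathcal B'$ has a self-edge in $\mathcal G^\circ$, so $\mathcal B'\subseteq\mathcal Z$. Symmetry gives $S^\circ(\mathcal B')\subseteq S^\circ(\mathcal B)\setminus\mathcal B$. Hence $\mathcal B'$ also attains $\delta$, which proves (5).

Damping a node and measuring it both preserve $\omega=0$. They have the same effect on (5): the node leaves $\mathcal Z$. This remains true after $\mathcal T$ is measured, so Lemma 1(1) gives the stated equivalence.

Let $\Delta$ be the right-hand side of (4). By (5), each new sensor raises $d$ by at most one. A repair must raise it to at least $d(\mathcal G,\mathcal M\cup\mathcal T)$, so $\sigma\ge\Delta$. Conversely, while the network is not target observable, measuring some target raises $d$. Repeating this step gives a repair after at most $\Delta$ steps, in polynomial time.

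2) Theorem 3 gives $\sigma=\eta\le\lambda$. Let $\Omega$ be the set of one-way nodes. For any $\mathcal N$, the pairs $(\mathcal G_\Omega,\mathcal M\cup\mathcal N)$ and $(\mathcal G,\mathcal M\cup\Omega\cup\mathcal N)$ have no one-way nodes. They have the same value of $d$ by (5). By Lemma 1(1), any set of sensors that repairs $\mathcal G$ therefore repairs $\mathcal G_\Omega$. Damp $\Omega$ and apply part 1 to $\mathcal G_\Omega$. This uses at most $\omega+\sigma$ self-edges.

3) Take a measured node $p$, targets $t_1,\dots,t_s$, and nodes $u_1,\dots,u_{s+m}$ and $w_1,\dots,w_m$. The edges are $t_i\to p$, $u_j\to p$, and $w_l\to t_1$. Then $\omega=m$ and $\sigma\le s$.

After fewer than $s+m$ self-edges are added, some $u_j$ is undamped, and so is some $t_i$ or some $w_l$. In the first case, set $x_{t_i}=1$ and choose $x_{u_j}$ so that $\dot x_p=0$. In the second, set $x_{t_1}=1$ and choose $x_{u_j}$ and $x_{w_l}$ so that $\dot x_p=\dot x_{t_1}=0$. Set all other coordinates to zero. For all nonzero weights, this is an equilibrium with zero output and a nonzero target. Hence $\lambda\ge s+m$, and part 2 forces $\sigma=s$ and $\lambda=s+m$. ∎

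**Corollary 1.** *Under Assumption 1, a network with $\omega=0$ whose targets are all damped is target observable.*

*Proof.* Measuring damped nodes does not change (5). ∎

**Remark 3.** Corollary 1 recovers [4, Cor. 1] for networks in which all edges are reciprocated, and for those in which all nodes are damped. Example 1 has $\omega=1$, so the hypothesis cannot be relaxed by even one node. The joining of paths in Theorem 3 is the idea behind Heymann's lemma [20] and the full-state constructions of [10], [11]. The proof of (5) adapts the classical argument for Tutte's theorem on 2-matchings [19]. Related criteria and sensor counts appear in [8], [9].

## IV. Optimal Self-Edge Placement

### A. Limits of approximation

When all nodes are targets, Lemma 1(4) gives $\lambda=n-d(\mathcal G,\mathcal M)$, which is computable in polynomial time. We now show that the problem with one target is far harder.

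Let $\mathfrak N$ be the class of strongly connected, generically diagonalizable networks with one sensor and one target, where the target is damped. Every network in $\mathfrak N$ satisfies both alternatives of [4, Assumption 1] and has a target controllable dual. By Theorem 3, one sensor or one edge repairs it.

An algorithm has *ratio* $R$ if it always returns a repair with at most $R\lambda$ self-edges. For $1\le j\le n$, ratio $n/j$ is attainable in time $n^{j+O(1)}$ under Assumption 1. Test all sets of fewer than $j$ nodes in order of size, and damp every node if none of them works. This method is essentially the best possible.

**Theorem 5 (Inapproximability).** *The following hold for networks in $\mathfrak N$.*

1. *For every fixed $0<\varepsilon\le1/2$, it is NP-hard to distinguish $\lambda\le n^\varepsilon$ from $\lambda\ge n-n^\varepsilon$.*
2. *Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm has ratio $n/\varphi(n)$ for any computable, nondecreasing, unbounded $\varphi$.*
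3. *Under ETH, no algorithm that takes $j$ as input attains ratio $n/j$ in time $h(j)n^{o(j)}$ for any computable $h$.*

*Statements 2 and 3 remain true if every node has at most two incoming and two outgoing edges, apart from its self-edge.*

The theorem rests on the following construction.

**Proposition 1.** *Given a multicolored clique instance $H$ and an integer $K\ge2$, one can construct, in time polynomial in $N$ and $K$, a network in $\mathfrak N$ with $n=K+4N+3k+3$ nodes such that*
$$
\lambda\le 2k\ \text{ if $H$ has a clique of size $k$},\qquad \lambda\ge K-1\ \text{ otherwise}. \tag{6}
$$
*In the same time bound, one can construct a network in $\mathfrak N$ that satisfies (6) and the degree bound of Theorem 5, with $K\le n\le 4K+38N^2$.*

*Proof.* The network is described in Section IV-B and analyzed in the Appendix. ∎

*Proof of Theorem 5.* 1) Use the first network with $K=(11N)^{\lceil1/\varepsilon\rceil}$. Then $n^\varepsilon\ge11N$, while $2k\le 11N$ and $n-(K-1)\le11N$. The claim follows from (6).

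For the other statements, use the second network with $K\ge43N^2$. Then $K-1\ge n/5$. An algorithm whose ratio is less than $n/(10k)$ returns fewer than $n/5$ self-edges exactly when $H$ has a clique of size $k$.

2) Compute $K_0(k)$ with $\varphi(K_0(k))>10k$, and set $K=\max\{43N^2,K_0(k)\}$. The algorithm would then solve multicolored clique in time $h(k)N^{O(1)}$ for a computable $h$.

3) Set $K=43N^2$ and $j=11k$. Since $n=O(N^2)$, the algorithm would solve multicolored clique in time $h(11k)N^{o(k)}$. ∎

**Remark 4.** Theorem 4 gives a polynomial-time algorithm with additive error at most $\omega$. Since $\omega\le n$, statement 1 shows that additive error $c\,\omega$ is NP-hard to attain for every fixed $c<1$. Creating a gap by replicating nodes is a known technique, used for independent domination in [21], [22]. The task here is to encode a clique with one sensor and one target while keeping the network generically diagonalizable.

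### B. The hard networks

Let $V=V_1\cup\dots\cup V_k$. The network has the following nodes:

- the measured node $p$, the target $t$, a node $b$, and a set $\mathcal W$ of $K$ nodes;
- three nodes $a_i,c_i,m_i$ for each $i=1,\dots,k$;
- four nodes $f_v,f_v',g_v,g_v'$ for each $v\in V$.

Only $t$ and $b$ have self-edges. The other edges are $t\to p$ and
$$
\begin{aligned}
&p\to w,\quad w\to t,\quad w\to b &&(w\in\mathcal W),\\
&b\to a_i,\quad a_i\leftrightarrow c_i,\quad c_i\to p &&(1\le i\le k),\\
&c_i\to f_v\to m_i\to g_v\to a_i &&(v\in V_i),\\
&f_v\leftrightarrow f_v',\quad g_v\leftrightarrow g_v' &&(v\in V),\\
&g_v\to f_u &&(u\ne v\text{ nonadjacent in }H).
\end{aligned} \tag{7}
$$

The mechanism is as follows. A second sensor at $t$ would free the sensor at $p$ to receive another path from $\mathcal W$, through $b$. For $t$ to be observable, this extra path must bring no gain. Unless almost all of $\mathcal W$ is damped, a largest cover must then select one vertex from each $V_i$. The last line of (7) provides a gainful path whenever two selected vertices are nonadjacent.

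**Remark 5.** Adding self-edges can undo a repair. When $H$ has a clique of size $k$, the repair in the Appendix damps $2k$ nodes outside $\mathcal W$. If all nodes outside $\mathcal W$ are damped, and none in $\mathcal W$, the target is again unobservable. Indeed, the largest weight is then one for a $\{p\}$-cover and two for a $\{p,t\}$-cover.

**Remark 6.** Added self-edges can destroy generic diagonalizability. For this reason, repairs are judged by target observability itself, through Lemma 1, rather than by the contraction test of [4, Th. 3]. Theorem 5 also treats the weights of the added self-edges as generic. It does not address repairs that rely on exact cancellations between tuned weights.

## V. Conclusion

When every node has a path to a sensor, self-edges at the targets guarantee target controllability of the dual. They leave generic target observability as difficult as it is in arbitrary networks. The repair of one edge per target remains valid if the edges may be chosen freely, and it remains valid for self-edges if there are no one-way nodes. Each one-way node can cost one further self-edge.

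In general, a target that one sensor would make observable can require self-edges at almost all nodes. Recognizing this case is NP-hard, even under both structural assumptions of [4]. The hard networks have many one-way nodes, and it remains open whether $\lambda$ can be computed in time $h(\omega)n^{O(1)}$.

## Appendix

*Proof of Proposition 1.* We first treat the network (7) and then reduce its degrees.

**Membership in $\mathfrak N$.** The graph is strongly connected by inspection of (7). For diagonalizability we use the following sufficient condition, which is part of the characterization in [8]:

> (D) For some $\rho$, every realization of $A$ has rank at most $\rho$, and some family of disjoint cycles contains $\rho$ nodes.

To verify sufficiency, note that the rank bound makes the characteristic polynomial equal to $s^{n-\rho}q(s)$. Here $q$ is monic, with coefficients polynomial in the parameters. Assign the value $j$ to the edges of the $j$th cycle and zero to all other edges. Then $q$ has distinct nonzero roots, so this is true for almost every realization. For those realizations, zero has algebraic multiplicity $n-\rho$ and geometric multiplicity at least $n-\rho$. Hence $A$ is diagonalizable.

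Let $\mathcal Q$ consist of $p$ and all nodes $a_i,f_v,g_v$. Every edge has an endpoint in $\mathcal Q$ or enters $t$ or $b$. All nonzero entries of $A$ thus lie in $|\mathcal Q|+2$ rows and $|\mathcal Q|$ columns, so
$$
\operatorname{rank}(A)\le2|\mathcal Q|+2=4N+2k+4.
$$
One triangle $(p,w,t)$, the self-edge at $b$, and all cycles $(a_i,c_i)$, $(f_v,f_v')$, $(g_v,g_v')$ are disjoint and contain exactly this many nodes. Thus (D) holds.

**A clique gives a small repair.** Let $U=\{v_1,\dots,v_k\}$ be a clique with $v_i\in V_i$. Damp the $2k$ nodes in
$$
\mathcal L=\{f_v',g_v':v\in U\}.
$$
The following components form a $\{p\}$-cover of $\mathcal G_{\mathcal L}$:

- one path $(w,t,p)$ with $w\in\mathcal W$;
- the cycles $(a_i,c_i,f_{v_i},m_i,g_{v_i})$ for $i=1,\dots,k$;
- the self-edges at $b$ and at the nodes of $\mathcal L$;
- the cycles $(f_v,f_v')$ and $(g_v,g_v')$ for $v\notin U$.

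This cover misses only $K-1$ nodes of $\mathcal W$. Hence $d(\mathcal G_{\mathcal L},\{p\})\ge n-K+1$.

Now consider
$$
\mathcal B=\mathcal W\cup\{b\}\cup\{m_i\}_{i\le k}\cup\{g_v\}_{v\in U}\cup\{g_v'\}_{v\in V}\cup\{f_v'\}_{v\notin U}.
$$
Since $U$ is a clique, there is no edge $g_v\to f_u$ with $u,v\in U$. Therefore, in $\mathcal G_{\mathcal L}$,
$$
S(\mathcal B)\subseteq\{t,b\}\cup\{a_i\}_{i\le k}\cup\{g_v\}_{v\in V}\cup\{g_v'\}_{v\in U}\cup\{f_v\}_{v\notin U}.
$$
We have $|\mathcal B|=K+2N+k+1$ and $|S(\mathcal B)|\le2N+k+2$. As $\mathcal B$ avoids $p$ and $t$, Lemma 1(3) gives $d(\mathcal G_{\mathcal L},\{p,t\})\le n-K+1$. By Lemma 1(1), damping $\mathcal L$ is a repair.

**A small repair gives a clique.** Suppose that damping a set $\mathcal L$ with $|\mathcal L|\le K-2$ is a repair. In $\mathcal G_{\mathcal L}$, choose a $\{p\}$-cover $\mathcal F$ of largest weight that uses no self-edges. By cutting at $p$, or by adding the one-node path $(p)$, we may assume that $\mathcal F$ has a path $P$ ending at $p$. All its other components are cycles. By Lemma 1(1) and (4), no $\{p,t\}$-cover has larger weight.

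The only predecessor of a node in $\mathcal W$ is $p$. Thus $\mathcal F$ contains at most one node of $\mathcal W$, which must be the first node of $P$. At least two nodes of $\mathcal W$ are undamped, so some undamped $w^*\in\mathcal W$ lies outside $\mathcal F$. Consequently:

> (∗) No $\{p,t\}$-cover contains $w^*$ together with all nodes of $\mathcal F$.

Apart from self-edges, $t$ and $b$ can be entered only from $\mathcal W$. Neither therefore lies on a cycle of $\mathcal F$. If $t$ were not on $P$, adding the path $(w^*,t)$ would contradict (∗). Hence $P$ is $(t,p)$ or $(w,t,p)$ for some $w\in\mathcal W$.

Remove $p$ from $P$. This gives a $\{p,t\}$-cover $\mathcal F'$ that avoids $w^*$, $b$, and $p$. Each step below modifies $\mathcal F'$ by inserting a path from $w^*$ to $p$.

*Step 1: the cover selects vertices from every part.* Ignoring self-edges, $c_i$ is the only successor of $a_i$, and $a_i$ is the only predecessor of $c_i$. These two nodes are therefore both uncovered or consecutive on a cycle. If they are uncovered or form the cycle $(a_i,c_i)$, we can cover them by the path $(w^*,b,a_i,c_i,p)$, contradicting (∗). So $c_i$ is followed on its cycle by $f_{u_i}$ for some $u_i\in V_i$.

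A primed node can lie only on its two-node cycle. Thus $f_{u_i}$ is followed by $m_i$, and then by $g_{v_i}$ for some $v_i\in V_i$. This holds for every $i$.

The node after $g_{v_i}$ is $a_i$ or some $f_u$. In the second case, with $u\in V_j$, the next node is $m_j$. This forces $u=u_j$, which is impossible because $f_{u_j}$ is preceded by $c_j$. Hence $\mathcal F'$ contains the cycles
$$
Z_i=(a_i,c_i,f_{u_i},m_i,g_{v_i}),\qquad i=1,\dots,k.
$$

*Step 2: $u_i=v_i$.* Otherwise $u_i$ and $v_i$ are distinct vertices of the independent set $V_i$, so the edge $g_{v_i}\to f_{u_i}$ exists. Replace $Z_i$ by the cycle $(f_{u_i},m_i,g_{v_i})$ and the path $(w^*,b,a_i,c_i,p)$. This contradicts (∗).

*Step 3: $v_i$ and $v_j$ are adjacent for $i\ne j$.* Otherwise the edge $g_{v_i}\to f_{v_j}$ exists. Replace $Z_i$ and $Z_j$ by the path
$$
(w^*,b,a_i,c_i,f_{v_i},m_i,g_{v_i},f_{v_j},m_j,g_{v_j},a_j,c_j,p).
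$$
It contains all nodes of both cycles, again contradicting (∗).

Thus $\{v_1,\dots,v_k\}$ is a clique, which completes the proof of (6).

**Bounded degree.** In this part, degrees do not count self-edges. If a node $x$ has out-degree at least three, choose two of its edges $x\to y$ and $x\to y'$ with $y,y'\ne x$. Replace them by
$$
x\to z,\qquad z\to y,\qquad z\to y',
$$
where $z$ is a new damped node. Treat a node of in-degree at least three by the reversed operation. Each operation preserves strong connectivity.

It also preserves $\lambda$. A cover uses at most one of the two replaced edges, so it can be routed through $z$. Conversely, take a cover of the new graph without self-edges. If $z$ starts a path, delete it. If it is covered in any other way, contract its two cover edges to the original edge. Since $z$ is damped, these changes preserve weight for every choice of added self-edges. By Lemma 1(1) and (4), the same sets are repairs before and after the operation.

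Condition (D) is preserved with $\rho+1$ in place of $\rho$. Indeed, the Schur complement with respect to the diagonal entry of $z$ is a realization of the old pattern. The new generic rank, and hence every rank, is therefore at most $\rho+1$. The old cycles can be routed through $z$ or supplemented by its self-edge, and they then contain $\rho+1$ nodes.

Each operation lowers one degree that exceeds two and creates no such degree. The nodes of $\mathcal W$ already meet the bound, so the $3K$ edges incident to them account for at most $3K$ operations. There are at most $1+4k+8N+N^2\le14N^2$ other edges between distinct nodes, and each accounts for at most two operations. The original network has at most $K+10N$ nodes. The final one therefore has at most $4K+38N^2$. ∎
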